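\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\reminder}[2]{\medskip\noindent\textbf{Reminder of Theorem #1.} \emph{#2}}

\title{Optimal Exponents for Coalition Bribery in Parliamentary Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barr, Aumann and Kraus introduced bribery on behalf of a coalition of parties, and classified its variants as polynomial or NP-hard. We determine how far their results for Plurality with an electoral threshold can be improved. We measure running time in the number $n$ of voters, ignoring factors polynomial in the number of parties and in the bit length of the numbers. The threshold is part of the input, and optimality is under the Strong Exponential Time Hypothesis.

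For \$-bribery the optimal exponent of $n$ is exactly 2; the original algorithm has exponent 6. The exponent drops to 1 if the prices are equal or the coalition has fixed size. For coalition-shift-bribery with unit prices, which is NP-hard in general, the optimal exponent for a coalition of any fixed size $h$ is exactly $h$. With arbitrary shift prices it lies between $h$ and $h+3$. Every other NP-hard case of their classification, for Plurality and for Borda, is NP-hard already for a single party.
\end{abstract}

\section{Introduction}
In a parliamentary election, a briber may care about the joint share of seats of several parties. Barr, Aumann and Kraus~\cite{bak} modeled this by two problems. The \emph{Coalition-Bribery Problem} (CB) asks whether a given budget can buy a coalition a given fraction of the seats. The variant \emph{with a Preferred party} (CBP) also prescribes the share of one party within the coalition.

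Consider the usual setting, in which each voter supports one party and parties below a threshold get no seats. Here the results of~\cite{bak} suggest that coalitions make bribery harder in two ways. First, \$-bribery is polynomial, but their dynamic program takes $O(mn^6)$ steps, as written, for $n$ voters and $m$ parties. Second, swap-bribery and coalition-shift-bribery are NP-hard, by a reduction in which the coalition is about as large as the electorate. Actual elections have millions of voters and coalitions of a few parties. We therefore ask for the best possible exponent of $n$, and for its dependence on the number $h$ of parties in the coalition.

\textbf{Measuring Time.}
The notation $O^*(\cdot)$ hides factors polynomial in $m$, in $\log n$, and in the bit length of the longest number in the input. When $h$ is fixed, this polynomial may depend on $h$. The \emph{optimal exponent} of a problem is the infimum of all $e$ for which it can be solved in time $O^*(n^e)$. It is at least 1, because the votes must be read. Larger lower bounds assume the Strong Exponential Time Hypothesis (SETH). As in~\cite{bak}, the threshold is part of the input.

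\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Bribery type & Single party & Fixed $h\geq 2$ & Unbounded $h$\\
\hline
$1$ & 1 (T\ref{thm:dollar-up}) & 1 (T\ref{thm:dollar-up}) & 1 (T\ref{thm:dollar-up})\\
\$ & 1 (T\ref{thm:dollar-up}) & 1 (T\ref{thm:dollar-up}) & 2 (T\ref{thm:dollar-up}, T\ref{thm:dollar-low})\\
Coalition-shift, unit prices & 1 (T\ref{thm:shift-up}) & $h$ (T\ref{thm:shift-up}, T\ref{thm:shift-low}) & NP-hard \cite{bak}\\
Swap, unit prices & NP-hard (T\ref{thm:swap}) & NP-hard (T\ref{thm:swap}) & NP-hard (T\ref{thm:swap})\\
\hline
\end{tabular}
\caption{Optimal exponents for Plurality with a threshold, with the relevant Theorems (T). Every entry holds for both CB and CBP. The lower bounds $2$ and $h$ assume SETH.}
\label{tab:results}
\end{table}

\textbf{Results.}
Table~\ref{tab:results} gives the answers. The main results are two lower bounds, each with a matching algorithm.
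\begin{itemize}
\item For \$-bribery the optimal exponent is 2, whereas for a single party it is 1. The lower bound needs only three distinct prices.
\item For coalition-shift-bribery with unit prices, the optimal exponent is $h$, for every fixed $h$. Thus, each additional partner costs a full factor of $n$. The problem is also W[1]-hard in $h$. For arbitrary shift prices we only show that the exponent is between $h$ and $h+3$.
\end{itemize}
Both lower bounds hold when the briber asks for half of the seats and has no preferred party. We also show that the other NP-hard cases of~\cite{bak} are hard already for $h=1$. This includes swap-bribery under Plurality, which the introduction of~\cite{bak} describes as polynomial for a single party.

\paragraph{Proofs.}
The algorithms are analyzed in the main text. The reductions are given in full in the appendix.

\section{Related Work}
Bribery was introduced by Faliszewski, Hemaspaandra and Hemaspaandra~\cite{fhh}, and its swap and shift variants by Elkind, Faliszewski and Slinko~\cite{efs}. Knop, Kouteck\'y and Mnich~\cite{kkm} give single-winner bribery algorithms that are fixed-parameter tractable in the number of candidates.

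\textbf{Parliamentary Elections.}
Put and Faliszewski~\cite{pf} study shift-bribery for one party. With a threshold, it is polynomial under Plurality and NP-hard under Borda. The closest work to ours is~\cite{bak}, together with its continuation~\cite{bhak}, which gives the same classification for Plurality and adds results on control. Bredereck et al.~\cite{tamper} study bribery for one party under apportionment methods, and prove W[1]-hardness in the number of districts. We know of no earlier superlinear lower bound for the polynomial cases of coalition bribery, and of no earlier study of its dependence on $h$.

\textbf{Techniques.}
Our lower bounds start from the theorem of Abboud, Bringmann, Hermelin and Shabtay on Subset Sum~\cite{abhs}. Our algorithms keep the party-by-party dynamic programming of~\cite{pf,bak}. They combine it with an exchange argument (Lemma~\ref{lem:regular}) and with three standard tools: matrix searching~\cite{smawk}, used as in knapsack algorithms~\cite{at}; range searching~\cite{bentley}; and Lenstra's algorithm~\cite{lenstra}. The two Borda reductions adapt the exact-cover construction of Brelsford et al.~\cite{brelsford} and the single-voter construction of~\cite{efs}.

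\section{Model}
We use the model of~\cite{bak}. There is a set $C$ of $m$ parties and a set $V$ of $n$ voters. Voter $v$ has a strict order $O_v$ over $C$, in which party $c$ has position $pos(O_v,c)$. Under \textbf{Plurality}, $v$ gives one point, its \emph{vote}, to its top party. Under \textbf{Borda}, it gives $m-pos(O_v,c)$ points to each $c$.

A party is \emph{active} if it has at least a fraction $t\in[0,1]$ of all the points. The active parties share the seats in proportion to their points. We describe the threshold by the least integer score $T$ that reaches it. A party without points gets no seats, so we may take $T\geq1$.

\subsubsection*{Bribery}
A bribe changes the orders of some voters, and its cost is the sum of the costs of these changes. All prices are non-negative integers.
\begin{description}
\item[$1$-bribery:] Any change to one voter's order costs 1.
\item[\$-bribery:] Any change to $O_v$ costs $p_v$.
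\item[Swap-bribery:] The briber pays $sw_v(x,y)$ for each pair such that $y$ overtakes $x$ in the order of $v$. \emph{Unit prices} means $sw_v\equiv1$.
\item[Coalition-shift-bribery:] Only coalition parties may overtake other parties (see~\cite[Section 3.1]{bhak}). Reversing $x$ pairs in $O_v$ costs $s_v(x)$, where $s_v$ is non-decreasing and $s_v(0)=0$. \emph{Unit prices} means $s_v(x)=x$.
\end{description}

\subsection{Problem Definition}
The coalition is $A=\{c_1,\ldots,c_h\}$, its preferred party is $c_1$, and the \emph{opposition} is $\bar A=C\setminus A$. After a bribe, let $X$ and $Y$ be the total scores of the active parties of $A$ and of $\bar A$, respectively. Let $x_1$ be the score of $c_1$ if it is active, and 0 otherwise.

\begin{definition}[CB and CBP]~\\
\underline{Given:} an election, a threshold, a coalition $A$, prices, a budget $B$, and rationals $\varphi,\rho\in[0,1]$.\\
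\underline{Decide:} whether there is a \emph{successful} bribe, that is, one of cost at most $B$ after which
\begin{equation}\label{eq:goal}
(1-\varphi)X\geq\varphi Y\qquad\text{and}\qquad x_1\geq\rho X .
\end{equation}
This is CBP, and CB is the case $\rho=0$.
\end{definition}

\paragraph{Notations.}
We write Plurality$_t$-CB, Borda$_t$-CB, and so on, with subscript 0 when there is no threshold. We state algorithms for CBP and lower bounds for CB. The parties of $A_{-1}=A\setminus\{c_1\}$ are the \emph{partners}. The \emph{voters of} $c$ are the $n_c$ voters who rank $c$ first before the bribe, and $y_c$ is the number of votes for $c$ after it. For a vector $w$, we write $w(J)=\sum_{a\in J}w_a$, and $|w|$ for the sum of all its coordinates.

\textbf{Example.}
Take Plurality with $T=20$, $\varphi=\frac12$ and $B=18$. The coalition parties $c_1,c_2,c_3$ have 22, 15 and 15 votes, and one opposition party has 48. Eighteen voters of $c_1$ cost \$1 each, and all other voters are unaffordable. The coalition can afford to waste only 4 of its 52 votes, so both $c_2$ and $c_3$ must become active. Hence, the briber must dissolve $c_1$, the coalition's only active party, and hand its 18 cheap votes to the other two. Dissolving a party frees some votes and wastes others. These two quantities are the source of the exponent 2.

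\section{Plurality}
The following two lemmas apply to $1$-bribery, \$-bribery and coalition-shift-bribery. Let $p_v(a)$ be the least cost of \emph{moving} voter $v$ to $a\in A$, that is, of making $a$ its new top party. For the three types, $p_v(a)$ equals $1$, $p_v$ and $s_v(pos(O_v,a)-1)$, respectively.

\begin{lemma}\label{lem:moves}
If there is a successful bribe, then there is one that only moves voters to parties of $A$, at the prices $p_v(a)$.
\end{lemma}
\begin{proof}
A change that keeps the top party can be dropped. Under coalition-shift-bribery, a new top party must belong to $A$. Under the other two types, a voter sent to an opposition party can be sent to $c_1$ instead. Then $Y$ does not increase, and $X$ and $x_1$ increase by the same non-negative amount, so (\ref{eq:goal}) is preserved.
\end{proof}

For $S\subseteq\bar A$, call such a bribe \emph{$S$-regular} if every party of $S$ ends inactive and every party of $\bar A\setminus S$ keeps at least $T-1$ votes. The votes wasted on $\bar A\setminus S$ are then determined by the number of its inactive parties. This saves one dimension in the dynamic programs, provided that few sets $S$ need to be tried.

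Let $P$ consist of 0 and all the values $p_v(a)$, and let $q=|P|$. For $\theta\in(P\cup\{-1\})^A$, call an opposition voter $v$ \emph{cheap} if $p_v(a)\leq\theta_a$ for some $a\in A$, and \emph{expensive} otherwise. Let $S_\theta$ be the set of opposition parties with fewer than $T$ expensive voters.

\begin{lemma}\label{lem:regular}
If there is a successful bribe, then for some $\theta$ there is a successful $S_\theta$-regular bribe.
\end{lemma}
\begin{proof}
Among the successful bribes of the form in Lemma~\ref{lem:moves}, take one that minimizes $Y$. Call $c\in\bar A$ \emph{drained} if $y_c\leq T-2$. Let $\theta_a$ be the highest price paid for moving a voter of a drained party to $a$, or $-1$ if there is no such move. Every voter moved out of a drained party is cheap. So, a drained party keeps all its expensive voters, and belongs to $S_\theta$.

It remains to show that no active party belongs to $S_\theta$. Suppose that a cheap voter $u$ stays with an active opposition party. Then $p_u(a)\leq p_v(a)$ for some voter $v$ who was moved from a drained party to some $a$. Move $u$ to $a$ in place of $v$. The cost does not grow, the coalition's votes are unchanged, and the party of $v$ remains inactive. But $Y$ decreases, a contradiction. So, the voters who stay with an active opposition party are all expensive, and there are at least $T$ of them.
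\end{proof}

\subsection{1-Bribery and \$-Bribery}
We call a function \emph{convex} if it is finite and convex on an interval of integers, and $\infty$ elsewhere. We refer to the following computation as a \emph{convex step}.

\begin{lemma}\label{lem:step}
Given $f:\{0,\ldots,n\}\to\mathbb Z\cup\{\infty\}$, a convex $g$, and bounds $r(0),\ldots,r(n)\leq n$, the values
$\min_{0\leq j\leq r(i)}\{f(j)+g(i-j)\}$, for all $0\leq i\leq n$, can be computed with $O(n\log n)$ arithmetic operations.
\end{lemma}
\begin{proof}
For each $i$, the allowed $j$ with $g(i-j)<\infty$ form an interval. Split it into $O(\log n)$ dyadic intervals. For a dyadic interval $J$, consider the matrix $f(j)+g(i-j)$ whose rows are the $i$ that use $J$, and whose columns are the $j\in J$ with $f(j)<\infty$. Its entries are finite. For $i<i'$ and $j<j'$, convexity gives $g(i-j)+g(i'-j')\leq g(i-j')+g(i'-j)$, so the matrix is Monge. The row minima of a Monge matrix can be found in time linear in its number of rows plus columns~\cite{smawk}. Over all $J$, these numbers sum to $O(n\log n)$.
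\end{proof}

\begin{theorem}\label{thm:dollar-up}
Plurality$_t$-CBP can be solved:
(i) with $O(m^2n^2\log n)$ arithmetic operations for \$-bribery;
(ii) in time $O^*(2^hn)$ for \$-bribery;
(iii) in time $O^*(n)$ for $1$-bribery.
\end{theorem}
\begin{proof}
Let $g_c(y)$ be the sum of the $\max\{n_c-y,0\}$ lowest prices among the voters of $c$. This function is convex, and the least cost of reaching a vote vector $(y_c)$ with sum $n$ is $\sum_cg_c(y_c)$. Let $g_c^+$ and $g_c^-$ be the restrictions of $g_c$ to $T\leq y\leq n$ and to $0\leq y<T$.

An opposition party $c$ is in $S_\theta$ iff $n_c<T$ or the $T$-th highest price among its voters is at most $\max_a\theta_a$. So, there are at most $m$ distinct sets $S_\theta$, and sorting finds them. We try each such set $S$. Let $R=\bar A\setminus S$. Every party of $R$ has at least $T$ voters, so $|R|\leq n$.

\textbf{The parties of $R$.}
Let $f_k(Y)$ be the least value of $\sum_{c\in R}g_c(y_c)$ when $k$ parties of $R$ have exactly $T-1$ votes, and the others are active and have $Y$ votes in total. We add the parties one at a time. Adding $c$ replaces $f_k(Y)$ by
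\[
\min\Big\{f_{k-1}(Y)+g_c(T-1),\ \min_{Y'}\big\{f_k(Y')+g_c^+(Y-Y')\big\}\Big\}.
\]
This takes $O(|R|^2)$ convex steps in all.

\textbf{Part (i).}
We compute the least cost $H(X,W)$ for the parties of $S\cup A$ to have $X$ active and $W$ inactive votes, with all of $S$ inactive and $x_1\geq\rho X$. Adding a partner $c$ replaces $H(X,W)$ by the smaller of
\[
\min_{X'}\big\{H(X',W)+g_c^+(X-X')\big\}\qquad\text{and}\qquad\min_{W'}\big\{H(X,W')+g_c^-(W-W')\big\}.
\]
For $c\in S$ only the second term is used. We add $c_1$ last, and enforce $x_1\geq\rho X$ at that point: the first term is restricted to $X'\leq(1-\rho)X$, and the second is allowed only if $\rho X=0$. Each party takes $O(n)$ convex steps. We accept if $H(X,W)+f_k(Y)\leq B$ for some $X,Y,W,k$ with
\[
X+Y+W+k(T-1)=n\qquad\text{and}\qquad(1-\varphi)X\geq\varphi Y.
\]
An accepted choice describes a successful bribe. Conversely, by Lemma~\ref{lem:regular}, a yes-instance is accepted for some $S$. Each $S$ needs $O(mn)$ convex steps and $O(mn^2)$ final checks.

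\textbf{Part (ii).}
We also guess the set $A'\subseteq A$ of active coalition parties. Then $H(X,W)=F(X)+G(W)$, where $F$ accounts for $A'$ and for the condition $x_1\geq\rho X$, and $G$ accounts for $S\cup(A\setminus A')$. Both are computed as above, with $O(m)$ convex steps. The function $G$ is convex, being a $(\min,+)$-convolution of convex functions. So, for each $k$, one convex step computes
\[
\min\big\{f_k(Y)+G(n-k(T-1)-X-Y)\ :\ \varphi Y\leq(1-\varphi)X\big\}
\]
for all $X$. We add $F(X)$ and compare with $B$. The time is $O^*(n)$ per guess.

\textbf{Part (iii).}
Here $g_c(y)=\max\{n_c-y,0\}$. Suppose that two partners have $n_c\geq n_{c'}$ and $y_c<y_{c'}$. Exchanging $y_c$ and $y_{c'}$ preserves (\ref{eq:goal}) and, by convexity, does not increase the cost. So, we may assume that the active partners form a prefix of a fixed order by non-increasing $n_c$. This leaves $2h$ guesses for $A'$.
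\end{proof}

The quadratic bound is optimal.

\begin{theorem}\label{thm:dollar-low}
Assume SETH. For every $\varepsilon>0$ there is $\delta>0$ such that Plurality$_t$-CB with \$-bribery cannot be solved in time $O^*(2^{\delta m}n^{2-\varepsilon})$. This holds even with $\varphi=\frac12$, one opposition party, and all prices in $\{2,3,11\}$.
\end{theorem}

The reduction follows the example above. The briber must dissolve exactly $k$ coalition parties in order to rescue the others. The prices force the number of freed votes and the number of wasted votes to hit two prescribed values, which encodes a two-dimensional Subset Sum problem. The theorem also shows that, under SETH, the factor $2^h$ in Theorem~\ref{thm:dollar-up}(ii) cannot be improved to $2^{o(h)}$.

\subsection{Coalition-Shift-Bribery}
Fix $h$. For $c\in\bar A$ and $w\in\mathbb Z^A$, let $cost_c(w)$ be the least cost of moving exactly $w_a$ voters of $c$ to each $a\in A$, or $\infty$ if this is impossible. A \emph{cell} is a subset of $\mathbb Z^A$ defined by a lower and an upper bound on $w(J)$ for each $J\subseteq A$.

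\begin{lemma}\label{lem:cells}
In time $O^*(q^{O(h^2)}n)$ one can list $q^{O(h^2)}$ pairs $(K,L)$, each a cell and an affine function, such that $cost_c(w)$ is the minimum of $L(w)$ over the listed pairs with $w\in K$.
\end{lemma}
\begin{proof}
Treat staying with $c$ as a destination $0$, with $p_v(0)=0$ and $w_0=n_c-w(A)$. Let $A_0=A\cup\{0\}$. We list one pair for each $\lambda\in\mathbb Z^{A_0}$ in which every coordinate is a sum of $h$ differences of elements of $P$.

Let $D_v$ be the set of $b\in A_0$ that minimize $p_v(b)-\lambda_b$. By Hall's theorem, the voters of $c$ can be assigned to destinations in their sets $D_v$, with $w_b$ voters at each $b$, iff
\[
w(J)\geq|\{v:D_v\subseteq J\}|\qquad\text{for all }J\subseteq A_0.
\]
For $0\in J$ this is an upper bound on $w(A\setminus J)$, so these conditions define a cell $K$. Every such assignment costs
\[
L(w)=\sum_v\min_b\big(p_v(b)-\lambda_b\big)+\sum_{b\in A_0}\lambda_bw_b .
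\]
Hence, $cost_c\leq L$ on $K$.

Conversely, let $\sigma$ be a cheapest assignment with counts $w$. Form a digraph on $A_0$ with an arc from $\sigma(v)$ to $b$ of length $p_v(b)-p_v(\sigma(v))$, for all $v$ and $b$. The arcs of a simple cycle come from distinct voters, and reassigning these voters preserves $w$. So, there is no negative cycle. Let $\lambda_b$ be the least length of a path that ends at $b$, allowing the empty path. Such a path needs at most $h$ arcs, so $\lambda$ is one of the vectors considered. Also, $\lambda_b\leq\lambda_{\sigma(v)}+p_v(b)-p_v(\sigma(v))$ for all $v$ and $b$, which says that $\sigma(v)\in D_v$. For this $\lambda$ we have $w\in K$ and $L(w)=cost_c(w)$.
\end{proof}

\begin{theorem}\label{thm:shift-up}
For every fixed $h\geq1$, Plurality$_t$-CBP with coalition-shift-bribery can be solved in time $O^*(q^{O(h^2)}n^h)$. For unit prices this is $O^*(n^h)$. For arbitrary prices, the problem can also be solved in time $O^*(n^{h+3})$.
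\end{theorem}
\begin{proof}
By Lemma~\ref{lem:regular}, it suffices to look for an $S$-regular bribe for each of the at most $(q+1)^h$ sets $S=S_\theta$. Let $R=\bar A\setminus S$.

\textbf{The parties of $R$.}
For $z\in\{0,\ldots,n\}^A$, let $f_k(z)$ be the least cost of moving $z_a$ voters of $R$ to each $a\in A$, so that $k$ parties of $R$ keep exactly $T-1$ votes and the others stay active. Adding a party $c$ replaces $f_k(z)$ by the smaller of
\[
\min_{|z-z'|\leq n_c-T}\big\{f_k(z')+cost_c(z-z')\big\}\quad\text{and}\quad\min_{|z-z'|=n_c-T+1}\big\{f_{k-1}(z')+cost_c(z-z')\big\}.
\]
We evaluate the first term separately for each pair $(K,L)$ of Lemma~\ref{lem:cells}; the second term is handled in the same way. Write $L(w)=\alpha+\mu\cdot w$. Represent each $z'$ by the point $(z'(J))_{J\subseteq A}$, with weight $f_k(z')-\mu\cdot z'$. For a given $z$, the condition $z-z'\in K$ and the condition on $|z-z'|$ say that this point lies in an axis-parallel box. The required value is $\alpha+\mu\cdot z$ plus the least weight in the box.

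In any fixed dimension, a range tree on $N$ weighted points is built in time $N\log^{O(1)}N$ and answers such a query in time $\log^{O(1)}N$~\cite{bentley}. So, the whole table takes time $O^*(q^{O(h^2)}n^h)$.

\textbf{The remaining parties.}
Fix a finite entry $f_k(z)$ and the set $A'\subseteq A$ of active coalition parties. This determines
\[
Y=\sum_{c\in R}n_c-|z|-k(T-1).
\]
Group the voters of $S\cup A$ into at most $mq^h$ types, according to their top party and their prices. Introduce an integer variable $y_a$ for each $a\in A$. For each type $\tau$, and each party $b$ that is in $A$ or is the top party of $\tau$, introduce a real variable $\xi_{\tau,b}\geq0$, the number of voters of type $\tau$ who end up voting for $b$. The constraints are:
\begin{itemize}
\item $\sum_b\xi_{\tau,b}$ is the number of voters of type $\tau$;
\item $\sum_\tau\xi_{\tau,c}\leq T-1$ for $c\in S$, and $z_a+\sum_\tau\xi_{\tau,a}=y_a$ for $a\in A$;
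\item $y_a\geq T$ for $a\in A'$, $y_a\leq T-1$ for $a\in A\setminus A'$, and (\ref{eq:goal}), which is now linear in $y$;
\item the total price of $\xi$ is at most $B-f_k(z)$.
\end{itemize}
For integral $y$, the first two items define a transportation polytope with integral vertices, so a cheapest $\xi$ can be taken to be integral. Hence, the system is feasible iff the entry extends to a successful $S$-regular bribe with active set $A'$. Feasibility of a mixed integer program with a fixed number of integer variables is decidable in polynomial time~\cite{lenstra}. Here this is $O^*(q^{O(h)})$ per system, and there are $O^*(n^h)$ systems. This proves the first bound. For unit prices, $q\leq m$.

\textbf{Arbitrary prices.}
Process the voters one at a time, grouped by party. The state consists of the votes given so far to each of the $h$ coalition parties, the active votes of the completed opposition parties, and the number of voters who have stayed with the current party. For each state we keep the least cost. There are $n$ stages, each with $(n+1)^{h+2}$ states and at most $h+1$ choices per state. The final state determines whether (\ref{eq:goal}) holds.
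\end{proof}

None of the $h$ dimensions of the table $f_k$ can be saved.

\begin{theorem}\label{thm:shift-low}
Consider Plurality$_t$-CB with coalition-shift-bribery, unit prices and $\varphi=\frac12$.
(i) Assume SETH. For every fixed $h\geq2$ and $\varepsilon>0$ there is $\delta>0$ such that the problem cannot be solved in time $O^*(2^{\delta m}n^{h-\varepsilon})$.
(ii) The problem is W[1]-hard when parameterized by $h$.
\end{theorem}

In the reduction, the briber must push exactly $k$ opposition parties below the threshold. The voters taken from each such party split among the coalition according to a prescribed vector. The thresholds of the $h-1$ partners test $h-1$ coordinates of the sum of these vectors, and the target $\varphi$ tests the remaining one.

\begin{corollary}
Assume SETH, and fix $h\geq1$. For coalition-shift-bribery, the optimal exponent of Plurality$_t$-CB and of Plurality$_t$-CBP is $h$ for unit prices, and is between $h$ and $h+3$ for arbitrary prices.
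\end{corollary}

\subsection{Swap-Bribery}
Lemma~\ref{lem:moves} fails for swap-bribery, where it may be cheapest to move votes between opposition parties. This possibility alone makes the problem hard.

\begin{theorem}\label{thm:swap}
For every fixed $h\geq1$, Plurality$_t$-CB is NP-hard for swap-bribery with unit prices.
\end{theorem}

\section{Borda}
Borda$_t$-CB with $h=1$ is NP-hard for shift-bribery by~\cite[Theorem 5]{pf}, and hence, as noted in~\cite{bak}, for swap-bribery. The other Borda reductions of~\cite{bak} use coalitions of unbounded size. One party is enough.

\begin{theorem}\label{thm:borda}
Even for $h=1$, (i) Borda$_0$-CB is NP-hard for swap-bribery, and (ii) Borda$_t$-CB is NP-hard for $1$-bribery and \$-bribery.
\end{theorem}

Together with Theorems~\ref{thm:shift-up} and~\ref{thm:swap}, this gives:

\begin{corollary}
Unless P${}={}$NP, among the cases of CB and CBP shown NP-hard in~\cite{bak}, Plurality$_t$ with coalition-shift-bribery is the only one that is polynomial for every fixed coalition size.
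\end{corollary}

\section{Conclusions and Future Work}
Under SETH, passing from one party to a coalition has an exact cost for Plurality with a threshold. It leaves the exponent of $n$ at 1 for $1$-bribery, raises it to 2 for \$-bribery with unbounded coalitions, and raises it to $h$ for coalition-shift-bribery with unit prices. Adding a preferred party changes none of these exponents.

The main open question is the exponent of coalition-shift-bribery with arbitrary prices. Also, in our hard instances for Plurality the threshold fraction $t$ tends to 0 as $m$ grows, so they do not address a fixed threshold such as 5\%. Finally, one can ask for the optimal exponents of voter control for coalitions~\cite{bhak}.

\appendix
\section{Vector Sums}
SETH states that for every $\varepsilon>0$ there is $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$. We use it only through the following theorem of~\cite{abhs}. Under SETH, for every $\varepsilon>0$ there is $\delta>0$ such that Subset Sum, with $N$ positive integers and target $\tau$, cannot be solved in time $O(2^{\delta N}\tau^{1-\varepsilon})$.

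\begin{definition}[$d$-Vector-Sum]
The input is a list of $N$ vectors and a target vector, all in $\{0,\ldots,\Delta\}^d$ with $\Delta\geq1$, and an integer $1\leq k\leq N$. The question is whether some $k$ vectors of the list sum to the target.
\end{definition}

Both parts of the next lemma use standard encodings.

\begin{lemma}\label{lem:vector}
(i) Assume SETH. For every fixed $d$ and $0<\varepsilon<1$ there is $\delta>0$ such that $d$-Vector-Sum cannot be solved in time $O(2^{\delta N}\Delta^{d-\varepsilon})$.
(ii) With numbers written in unary, the problem is W[1]-hard in $d$.
\end{lemma}
\begin{proof}
(i) Take a Subset Sum instance, and discard the numbers above $\tau$. Let $\beta$ be the least integer with $\beta^d>\tau$. Let $w_j$ be the vector of base-$\beta$ digits of the $j$-th number, and let $\tau_1,\ldots,\tau_d$ be the digits of $\tau$, lowest first. The numbers indexed by $I$ sum to $\tau$ iff there are carries $\kappa_1,\ldots,\kappa_{d-1}\in\{0,\ldots,N\}$, with $\kappa_0=\kappa_d=0$, such that
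\[
\sum_{j\in I}w_{j,a}=\tau_a+\beta\kappa_a-\kappa_{a-1}\qquad\text{for }a=1,\ldots,d.
\]
Try all carries that give a non-negative target, and all values of $|I|$. This gives $N^{O(1)}$ instances with $\Delta=(N+1)\beta=O(N\tau^{1/d})$. The stated running time would therefore solve Subset Sum in time $O(2^{2\delta N}\tau^{1-\varepsilon/d})$, which is impossible for small $\delta$.

(ii) We reduce from Multicolored Clique, which is W[1]-hard in the number $s$ of colors~\cite{fhrv}. Number the vertices $1,\ldots,\Delta$. There is a coordinate with target 1 for each color and for each unordered pair of colors, and a coordinate with target $\Delta$ for each ordered pair of distinct colors. A vertex $u$ of color $i$ gives a vector with 1 in coordinate $i$ and $u$ in every coordinate $(i,j)$. An edge between $u$ of color $i$ and $v$ of color $j\neq i$ gives a vector with 1 in $\{i,j\}$, $\Delta-u$ in $(i,j)$, and $\Delta-v$ in $(j,i)$. All other entries are 0, and $k=s+\binom s2$. A solution picks one vertex per color and one edge per pair of colors, and the ordered pairs say exactly that these edges join these vertices.
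\end{proof}

The next two reductions map $d$-Vector-Sum, for a fixed $d\geq2$, to elections with $m=O(N)$, $n\leq\Delta N^{O(1)}$, and numbers of $O(\log n)$ bits. They run in time $O^*(n)$. Suppose that, for some $0<\varepsilon<1$ and every $\delta>0$, such elections can be solved in time $O^*(2^{\delta m}n^{d-\varepsilon})$. Then $d$-Vector-Sum can be solved in time $O(2^{\delta'N}\Delta^{d-\varepsilon/2})$ for every $\delta'>0$, contradicting Lemma~\ref{lem:vector}(i). So, it suffices to give the reductions.

\section{Proof of Theorem~\ref{thm:dollar-low}}
\reminder{\ref{thm:dollar-low}}{Under SETH, for every $\varepsilon>0$ there is $\delta>0$ such that Plurality$_t$-CB with \$-bribery has no $O^*(2^{\delta m}n^{2-\varepsilon})$ algorithm, even with $\varphi=\frac12$, one opposition party, and prices in $\{2,3,11\}$.}

\begin{proof}
Take an instance of 2-Vector-Sum with vectors $(u_j,w_j)$ and target $(u,w)$. Set
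\[
T=8N\Delta,\qquad M=T+4\Delta,\qquad D=kT+u,\qquad B=D+kM-3w,\qquad\varphi=\tfrac12.
\]
Note that $M<2T$ and $B\leq3kT$.

\textbf{The election.}
The coalition consists of $N$ \emph{donors} and $4k+1$ \emph{receivers}, so $h=N+4k+1$.
\begin{itemize}
\item Donor $j$ has $T+u_j$ \emph{soft} voters and $w_j$ further voters.
\item Receiver $r$ has $T-e_r$ voters, where $e_r=T/4$ for $4k$ receivers and $e_r=u$ for the last one. Thus, $e_r\leq T/4$ and $\sum_re_r=D$.
\end{itemize}
In total, the coalition has $Q=(h-k)T+\sum_j(u_j+w_j)-u$ voters. The single opposition party has $Q-w$ voters. So, $m\leq5N+2$ and $n=O(N^2\Delta)$.

\textbf{Prices.}
Among the soft voters of donor $j$, exactly $4\Delta-u_j-3w_j$ cost 3 and the others cost 2. Together they cost
\begin{equation}\label{eq:soft}
(T+u_j)+M-3w_j.
\end{equation}
Every voter who is not soft costs 11.

\textbf{From a solution to a bribe.}
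Let $I$ index a solution. Bribe all the soft voters of the donors in $I$. There are $D$ of them, and by (\ref{eq:soft}) they cost $B$. Give $e_r$ of these votes to each receiver $r$. The only inactive parties are now the donors in $I$, which keep $w$ votes in total. So, $X=Q-w=Y$.

\textbf{From a bribe to a solution.}
Take a successful bribe as in Lemma~\ref{lem:moves}. Suppose that it moves $\ell$ voters, $z$ of them from the opposition. Let $I$ be the set of inactive donors, $s$ the number of inactive receivers, and $W$ the number of unbribed voters of inactive coalition parties.

Since $z\leq B/11\leq kT$, the opposition party keeps at least $(h-2k)T-2\Delta\geq T$ votes. So, $Y=Q-w-z$, while $X\leq Q+z-W$. Also, an active receiver $r$ got at least $e_r$ new votes. Hence,
\begin{equation}\label{eq:two}
W\leq w+2z\qquad\text{and}\qquad\ell\geq D-\sum_{r\text{ inactive}}e_r.
\end{equation}

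Charge each coalition party $p_v-1$ for each of its bribed voters $v$ and, if it is inactive, 3 for each of its unbribed voters. If $\Psi$ is the total charge, then the cost of the bribe is
\[
\ell+10z+\Psi-3W.
\]
The charges are bounded as follows.
\begin{itemize}
\item An active party is charged at least 0, with equality only if none of its voters is bribed.
\item For an inactive donor, a soft voter is charged less if bribed, and any other voter is charged less if unbribed. By (\ref{eq:soft}), the donor is charged at least $M$, with equality only if exactly its soft voters are bribed.
\item An inactive receiver $r$ is charged at least $3(T-e_r)\geq2T+e_r$.
\end{itemize}
With (\ref{eq:two}), the cost is at least $D-3w+4z+|I|M+2Ts$. It is at most $B$, so
\begin{equation}\label{eq:count}
4z+|I|M+2Ts\leq kM.
\end{equation}

Each active coalition party has at least $T$ votes, so $(h-|I|-s)T\leq Q+z\leq(h-k)T+T/4+z$. If $|I|+s<k$, this gives $4z\geq2T(k-|I|-s)$, which contradicts (\ref{eq:count}) since $2T>M$. So, $|I|+s\geq k$. Now (\ref{eq:count}) forces $|I|=k$ and $s=z=0$, and every inequality used to bound the cost is tight. In particular, $\ell=D$, $W=w$, and the bribed voters are exactly the soft voters of the donors in $I$. Therefore, $\sum_{j\in I}(T+u_j)=kT+u$ and $\sum_{j\in I}w_j=w$, and $I$ is a solution.
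\end{proof}

\section{Proof of Theorem~\ref{thm:shift-low}}
\reminder{\ref{thm:shift-low}}{Consider Plurality$_t$-CB with coalition-shift-bribery, unit prices and $\varphi=\frac12$. (i) Under SETH, for all $h\geq2$ and $\varepsilon>0$ there is $\delta>0$ such that it has no $O^*(2^{\delta m}n^{h-\varepsilon})$ algorithm. (ii) It is W[1]-hard in $h$.}

\begin{proof}
Take an instance of $h$-Vector-Sum with vectors $w_1,\ldots,w_N$ and target $b$. Set
\[
G=(N+2)h\Delta,\quad M=G+h\Delta,\quad D=kG+|b|,\quad B=D+\sum_{a\geq2}b_a+kM,\quad T=3B.
\]
Note that $\Delta\leq M\leq B\leq2kG+(k+2)h\Delta\leq(2k+1)G$.

\textbf{The election.}
Party $c_1$ has $2(N+1)T$ voters, and partner $c_a$ has $T-b_a$ voters. Let $Q$ be the total number of coalition voters. The opposition consists of the following parties.
\begin{itemize}
\item For $1\leq j\leq N$, a party $o_j$ with $G+|w_j|$ \emph{soft} voters and $T-1$ further voters.
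\item Four \emph{fillers}, with no voters.
\item A party $o_0$, whose size is chosen so that the opposition has $Q+2D+k(T-1)$ voters in total.
\end{itemize}
Each $o_j$ with $j\geq1$ has at most $2T$ voters, so $o_0$ has at least $2T$. We have $m=N+h+5$ and $n\leq\Delta(Nh)^{O(1)}$. By Lemma~\ref{lem:vector}, the correctness of this reduction proves both parts.

\textbf{Voter preference orders.}
Every voter ranks its own party first, then the four fillers, and then the rest. For each soft voter we then raise one coalition party, its \emph{favorite}, to position 3 or 4. For the soft voters of $o_j$ this is done as follows.
\begin{itemize}
\item For each $a\geq2$, exactly $w_{j,a}$ of them have favorite $c_a$, in position 4.
\item The other $G+w_{j,1}$ have favorite $c_1$. It is in position 4 for $h\Delta-|w_j|$ of them, and in position 3 for the rest.
\end{itemize}
Moving a soft voter to its favorite costs 2 or 3, and every other move costs at least 5.

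Define the \emph{excess} of a move as its price minus 1 if it goes to $c_1$, and its price minus 2 if it goes to a partner. A move to a favorite has excess 1 or 2, and every other move has excess at least 3. Moving all the soft voters of $o_j$ to their favorites has total excess $(G+|w_j|)+(h\Delta-|w_j|)=M$. To become inactive, $o_j$ must lose at least $G+|w_j|$ voters, so any other way of making it inactive has total excess greater than $M$. A bribe that moves $\ell$ voters, $z_a$ of them to $c_a$, costs
\begin{equation}\label{eq:excess}
\ell+\sum_{a\geq2}z_a+(\text{total excess}).
\end{equation}

\textbf{From a solution to a bribe.}
Let $I$ index a solution. For each $j\in I$, move the soft voters of $o_j$ to their favorites. Then $\ell=D$ and $z_a=b_a$ for $a\geq2$, so the cost is $B$. All coalition parties are active, and the $k$ chosen parties keep $T-1$ votes each. So, $X=Q+D=Y$.

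\textbf{From a bribe to a solution.}
Take a successful bribe as in Lemma~\ref{lem:moves}. Every move costs at least 2, so $\ell\leq B/2$ and $o_0$ stays active. Let $I$ be the set of $j$ for which $o_j$ is inactive. Each of these parties costs at least $2G$, so $|I|\leq k$. Let $W$ be the number of votes of inactive coalition parties. Then
\[
X\leq Q+\ell-W\qquad\text{and}\qquad Y\geq Q+2D-\ell+(k-|I|)(T-1).
\]
Since $X\geq Y$, we obtain
\[
W+(k-|I|)(T-1)\leq2(\ell-D)\leq B.
\]
We have $T-1>B$, and an inactive coalition party would keep at least $T-\Delta-\ell>B$ votes. So, $|I|=k$, $\ell\geq D$, and all partners are active, which gives $z_a\geq b_a$ for $a\geq2$.

The three terms of (\ref{eq:excess}) are therefore at least $D$, $\sum_{a\geq2}b_a$ and $kM$. These sum to $B$, so all three bounds are tight. As the total excess is exactly $kM$, the bribe moves the soft voters of the parties in $I$ to their favorites, and moves nobody else. Now $z_a=b_a$ gives $\sum_{j\in I}w_{j,a}=b_a$ for $a\geq2$. Finally, $\ell=D$ gives $\sum_{j\in I}|w_j|=|b|$, so the first coordinates agree as well.
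\end{proof}

\section{Proof of Theorem~\ref{thm:swap}}
\begin{definition}[Exact Cover by 3-Sets (X3C)]
The input is a set $U$ of $3k$ elements and a family $\mathcal S$ of 3-element subsets whose union is $U$. The question is whether $k$ of these subsets cover $U$. This problem is NP-hard~\cite{gj}.
\end{definition}

\reminder{\ref{thm:swap}}{For every fixed $h\geq1$, Plurality$_t$-CB is NP-hard for swap-bribery with unit prices.}

\begin{proof}
We reduce from X3C. Set $T=|\mathcal S|+2k$, $B=3k$ and $\varphi=T/(T+kT+2k)$.

\textbf{The election.}
Party $c_1$ has $T$ voters, and its partners have none. The opposition has a party for each element and for each set. A set has $T-1$ voters. An element $e$ has $T$ voters. Each of them ranks second a set that contains $e$, and every such set is second for at least one of them.

Every opposition voter ranks the coalition last, below more than $B$ parties. So, the coalition cannot gain votes, and $X\leq T$.

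\textbf{From a cover to a bribe.}
For each element, use one swap to move one of its voters to the set that covers it. All elements become inactive, and $k$ sets become active with $T+2$ votes each. So, $X=T$ and $Y=kT+2k$, as required.

\textbf{From a bribe to a cover.}
After a successful bribe, $Y\leq kT+2k<(k+1)T$. So, if $\alpha$ elements and $\beta$ sets are active, then $\alpha+\beta\leq k$. Call an element \emph{bad} if it is inactive and belongs to no active set. The number $\eta$ of bad elements satisfies $\eta\geq3k-\alpha-3\beta\geq2\alpha$.

For each of the $3k-\alpha$ inactive elements, pick a voter who left it. If the element is bad, then this voter either cost at least 2 or moved to an inactive set. An inactive set started with $T-1$ votes, so it lost at least as many of its own voters as it received. Thus, each bad element accounts for one additional unit of cost, and $3k-\alpha+\eta\leq B=3k$. Together with $\eta\geq2\alpha$, this gives $\alpha=\eta=0$. So, the at most $k$ active sets cover $U$.
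\end{proof}

\section{Proof of Theorem~\ref{thm:borda}}
\reminder{\ref{thm:borda}}{Even for $h=1$, (i) Borda$_0$-CB is NP-hard for swap-bribery, and (ii) Borda$_t$-CB is NP-hard for $1$-bribery and \$-bribery.}

\begin{proof}[Proof of (i)]
We reduce from Clique~\cite{gj}, where the graph has at least $k$ vertices and a clique of size $k$ is sought. The parties are the edges, the vertices and $c_1$. A single voter ranks them in this order. It costs 1 for $c_1$ to overtake a vertex, and $k+1$ for a vertex to overtake an incident edge. All other swaps are free. Set $B=k$ and $\varphi=\big(k+\binom k2\big)/\binom m2$, so that $c_1$ must overtake $k+\binom k2$ parties.

Given a clique, move its edges and its vertices below $c_1$, keeping their order. This costs $k$. Conversely, within the budget $c_1$ overtakes at most $k$ vertices. If it overtakes an edge, then it also overtakes both endpoints, since these must stay below the edge. So, in a successful bribe it overtakes $k$ vertices and $\binom k2$ edges among them.
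\end{proof}

\begin{proof}[Proof of (ii)]
It suffices to treat $1$-bribery. We reduce from X3C, repeating sets if needed so that there are at least $2k$ of them. Let $g=6k^2$.

\textbf{The election.}
The parties are $c_1$, a party $o$, the elements of $U$, and a set $F$ of $2g$ fillers. So, $m-1=2g+3k+1$.
\begin{itemize}
\item For each $S\in\mathcal S$ there is a \emph{set voter} with order $o\succ S\succ F\succ U\setminus S\succ c_1$. A second voter ranks $o$ first and the other parties in the reverse order.
\item There are $2k+1$ further voters, who rank $o$, then $U$, then $g$ fillers, then $c_1$, and then the other $g$ fillers. Of these voters, $k+1$ use one order of the last $2g+1$ parties, and $k$ use its reverse.
\end{itemize}

\textbf{CB.}
Let $s$ be the initial score of $c_1$. Set
\[
B=k,\qquad T=s+k(m-1),\qquad Z=(n-k)(m-1),\qquad\varphi=T/(T+Z).
\]
Since $c_1$ is last in at least $2k$ orders, $Z\geq T$. The voters of the first item give equal totals to all parties other than $o$. So, a filler has at most $s+g$ points, and an element has between $s+(2k+1)(g+1)$ and $s+(2k+1)(g+3k)$ points. Substituting $g=6k^2$, the score of an element lies strictly between $T+3k^2$ and $T+2g$.

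\textbf{From a cover to a bribe.}
For each set $S$ of the cover, change the order of its set voter to $c_1\succ F\succ S\succ U\setminus S\succ o$, keeping the order within each block. Every element loses $2g$ points and becomes inactive. Every filler gains $3k$ points and stays inactive. So, $X=T$ and $Y=Z$.

\textbf{From a bribe to a cover.}
After any bribe of at most $k$ voters, $c_1$ has at most $T$ points, and $o$ has at least $Z$ points and is active. So, success requires that $c_1$ have exactly $T$ points and that no element be active. The first condition means that $k$ set voters were bribed, as only they rank $c_1$ last. An element outside their $k$ sets had fewer than $3k$ points from each of them, so it loses fewer than $3k^2$ points and stays active. Hence, these $k$ sets cover $U$.
\end{proof}

\end{document}
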